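# Prediction Sets for Censored Event Times That Stay Valid When They Trigger the Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

History-aware conformal intervals for a censored event time are calibrated at a decision time fixed in advance. In use, the intervals themselves determine when to act. We find the cost of guaranteeing coverage at every such time. Any dynamic predictor can be post-processed to have finite-sample survivor-conditional coverage simultaneously for all rules that read the displayed intervals, with no slack when the censoring weights are known. With $n$ calibration subjects and continuous monitoring, the minimax loss in interval score is of order $1/\log n$. With $K$ visits, a loss of $r$ takes $\{1+1/(Kr)\}^{\Theta(K)}$ subjects. For dynamic risk predictions we obtain the exact constant: the minimax loss in Brier score is $\{1+o(1)\}/(8\log n)$. Protecting only threshold alarms costs $O(\sqrt{K\log n/n})$.

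## 1 Introduction

A prognosis is updated during follow-up so that someone can act when it changes. For example, a patient may be referred for transplantation at the first visit at which the predicted survival time becomes short. The interval that matters is the one displayed at that visit, and the population that matters consists of the patients referred.

Wang et al. (2026) introduced History-Aware Prediction Sets (HAPS), which use the covariate history up to a time $\tau$ and target coverage among survivors at $\tau$. Their guarantee is for a prespecified $\tau$, and it does not extend to a time chosen from the intervals. Consider a model that raises a false alarm for a fraction $\alpha$ of survivors at each visit, and otherwise covers the event time without raising an alarm. Its coverage is $1-\alpha$ at every visit and zero at the first alarm.

We ask for coverage at **every** decision time determined by the displayed intervals. The displayed path is then a conditioning variable whose dimension grows with the number of visits. It is not clear that such a guarantee is compatible with using the history at all.

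We show that it is, and determine the price. Theorem 3.2 gives a valid procedure whose loss relative to an arbitrary predictor is $O(1/\log n)$, however often the predictor is updated. Theorem 3.3 shows that this order is optimal, even without censoring and with a perfect predictor. Theorem 4.1 gives the exact constant $1/8$ for risk predictions. The proofs share one principle: $n$ subjects can calibrate a displayed path that carries about $\log n$ nats of information on the individual, and no more.

### 1.1 Related work

**Conformal prediction under right censoring.** Candès et al. (2023) and Farina et al. (2025) calibrate predictions made at baseline. Wang et al. (2026) and Carvisiglia et al. (2026) calibrate at fixed landmark times. We adopt the data structure and censoring weights of Wang et al. (2026).

**Conditional coverage and calibration.** Nontrivial distribution-free coverage given continuous covariates is impossible, while coverage within finitely many groups is possible (Vovk, 2012; Barber et al., 2021). Our lower bounds use the finite-population device from that literature. Validity given a single prediction is studied by Gupta et al. (2020) and van der Laan and Alaa (2024), and validity under a specified selection rule by Jin and Ren (2025). Recent work on optimal recalibration and multicalibration (Hu et al., 2026; Collina et al., 2026) also concerns one prediction per outcome.

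**Coherence of dynamic predictions.** Jewell and Nielsen (1993) require successive predictions to be mutually consistent, and Foster and Stine (2021) give martingale diagnostics and corrections. We know of no earlier minimax theory for distribution-free calibration of an entire prediction path.

**Quantization and coding.** Our encoders build on error feedback and adaptive step sizes (Daubechies and DeVore, 2003; Jayant, 1973). The exact constant combines ideas from causal rate-distortion theory (Gorbunov and Pinsker, 1973), threshold decoding (Shannon, 1957) and soft covering (Han and Verdú, 1993). Hore and Barber (2025) also calibrate on a randomized summary. Aldous (2013) discusses Wright–Fisher martingales as forecast paths.

## 2 Problem setup and assumptions

Let $T\in(0,1]$ be the event time, after restriction to a horizon and rescaling. Let $C$ be the censoring time and $\bar Z_t$ the covariate history. The calibration data $\mathcal D$ are $n\ge3$ i.i.d. copies of $(X,\Delta,\bar Z_X)$, where $X=\min(T,C)$ and $\Delta=1(T<C)$. Probabilities given $\mathcal D$ refer to a new, uncensored individual.

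The set $\mathcal T$ of decision times is either $K$ visits $t_1<\dots<t_K$ in $[0,1/2)$, or all of $[0,1/2)$, which we write as $K=\infty$. For $u\in[0,1)$, put $t(u)=t_{\lfloor Ku\rfloor+1}$ or $t(u)=u/2$, respectively.

A *predictor* gives each survivor an interval $A_t=[a_t,b_t]\subset[0,1]$ that depends on $\bar Z_t$. A *procedure* displays an interval $\mathcal C_t=[L_t,U_t]\subset[0,1]$ that depends on $\mathcal D$, $\bar Z_t$ and an independent random seed. Both are jointly measurable in their arguments and otherwise arbitrary. After the event, the display shows only that it has occurred.

**Coverage criterion.** A *decision rule* $\sigma$ is a measurable map from displayed paths to $\mathcal T\cup\{\infty\}$ that does not look ahead: if it stops at $t$ on one path, it stops at $t$ on every path that agrees up to $t$. It may be chosen with knowledge of $\mathcal D$ and of the true distribution. We seek

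$$
P(T\in\mathcal C_\sigma\mid T>\sigma,\mathcal D)\ge1-\alpha\quad\text{for every }\sigma\text{ with }P(T>\sigma\mid\mathcal D)>0. \tag{1}
$$

Constant rules give the survivor-conditional coverage of HAPS. A simultaneous $1-\alpha$ band does not give (1), because all its errors may fall on the patients for whom action is taken.

**Accuracy criterion.** Put $\beta=\alpha/2$. We use the interval score, scaled to lie in $[0,1]$:

$$
\ell([l,r],y)=\beta(r-l)+(l-y)_++(y-r)_+=\ell_\beta(l,y)+\ell_{1-\beta}(r,y),
$$

where $\ell_\beta(x,y)=\{1(y<x)-\beta\}(x-y)$. The true equal-tailed interval minimizes its expectation. The *regret* of a procedure is

$$
R=\int_0^1E\big[\{\ell(\mathcal C_{t(u)},T)-\ell(A_{t(u)},T)\}\,1\{T>t(u)\}\mid\mathcal D\big]\,du .
$$

The predictor and an estimate $\hat G$ of the censoring survival function $G$ are fitted on separate data and treated as fixed.

**Assumption 2.1 (Censoring explained by the history).** $P(\Delta=1\mid T,\bar Z_T)=G(T\mid\bar Z_T)$.

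**Assumption 2.2 (Positivity).** $G(T\mid\bar Z_T)\ge\eta$ and $\hat G(T\mid\bar Z_T)\ge\eta$ almost surely, for a given $\eta>0$.

Both follow from the conditions used for HAPS. We write $e_G=E|G(T\mid\bar Z_T)/\hat G(T\mid\bar Z_T)-1|$.

## 3 Dynamic conformal prediction at data-driven times

We first compress the predictor's path without using outcomes. We then calibrate given the compressed path.

### 3.1 Compression of the prediction path

Fix $\lambda\in(0,1/4]$ and start from $q_0=x_0=h_0=1/2$. On receiving an input $p_j\in[0,1]$, compute

$$
\begin{aligned}
h_j&=\text{the largest integer power of 2 not exceeding }\max(h_{j-1},|p_j-x_{j-1}|)/8,\\
q_j&=\text{the point of }\lambda h_j\mathbb Z\text{ nearest to }p_j-\lambda(p_j-x_{j-1})\text{, rounding ties down},\\
x_j&=x_{j-1}+(p_j-q_j)/(2\lambda).
\end{aligned}\tag{2}
$$

The output is $q_j$. The two points $x_j\pm h_j$ absorb the rounding errors.

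**Lemma 3.1.** *The outputs lie in $[0,1]$, and $(q_1,\dots,q_m)$ takes at most $(2^{12}/\lambda)^m$ values. For every input sequence, every $k$, and every convex $f:\mathbb R\to\mathbb R$ with $0\le f\le1$ on $[0,1]$,*

$$
\sum_{j\le k}f(q_j)\le\sum_{j\le k}f(p_j)+2\lambda .
$$

Thus a bounded number of bits per update keeps the *total* loss bounded, for all convex losses at once. Rounding to a fixed grid would cost an extra factor $\log\log n$ below.

### 3.2 Calibration under right censoring

For an event $B$ determined by $(T,\bar Z_T)$, define

$$
\hat P(B)=\frac1n\sum_{i=1}^n\frac{\Delta_i\,1(\text{subject }i\text{ is in }B)}{\hat G(X_i\mid\bar Z_{X_i,i})},\qquad d_n=\frac{8+\sqrt{\log(n/\delta)/2}}{\eta\sqrt n}.
$$

**Algorithm 1.** *Input:* $\mathcal D$, the predictor, $\hat G$, and $\alpha,\delta\in(0,1)$. Put $N_0=n^{1/8}$.

1. Form inputs from the lower endpoint as follows, and likewise from the upper endpoint.
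   - *Sparse visits* ($K<\infty$ and $N_0^{1/K}\ge2^{14}$). Take $m=K$, $\lambda=2^{12}N_0^{-1/K}$ and $p_j=a_{t_j}$, released at time $t_j$.
   - *Otherwise.* Take $m=\lfloor(\log_2N_0)/14\rfloor$ and $\lambda=1/4$. Let $p_j$ be the average of $a_{t(u)}$ over block $j$, the set $u\in[(j-1)/m,j/m)$. For $j<m$, release it at time $t(j/m)$.
2. Apply (2) to both input sequences. The *summary* $S_t$ is the sequence of output pairs released by time $t$.
3. For a survivor with $S_t=v$, put $B=\{T>t,S_t=v\}$ and $\theta=\beta\hat P(B)-2d_n$.

*Output:* $[0,1]$ if $\theta<0$. Otherwise,

$$
L_t=\max\{x\in[0,1]:\hat P(B,T<x)\le\theta\},\qquad U_t=\min\{x\in[0,1]:\hat P(B,T>x)\le\theta\}.
$$

Here $L_t\le U_t$, because $2\theta<\hat P(B)$.

### 3.3 Survivor-conditional coverage and its price

Define

$$
\rho_K(N)=\frac1{K(N^{1/K}-1)},\qquad\rho_\infty(N)=\frac1{\log N}.
$$

This quantity increases with $K$.

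**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following hold for Algorithm 1 with probability at least $1-\delta$ over $\mathcal D$.*

*(i) For all decision rules $\sigma$ with $P(T>\sigma\mid\mathcal D)>0$,*

$$
P(T\in\mathcal C_\sigma\mid T>\sigma,\mathcal D)\ge1-\alpha-\frac{e_G}{P(T>\sigma\mid\mathcal D)} .
$$

*(ii) For a universal constant $c_0$, $\ R\le c_0\,\rho_K(n^{1/8})+8n^{1/4}d_n+2e_G$.*

With known weights, (1) holds without slack, even for rules that rarely act. The proof is in Appendix A.

The next theorem shows that a much more accurate procedure must fail badly.

**Theorem 3.3.** *Let $\alpha\le1/2$. There is $c_\alpha>0$ such that, for every $n$ and $K\le\infty$, some uncensored law $P_0$ has the following property. Let the predictor give the true equal-tailed intervals under $P_0$, and suppose that a procedure satisfies*

$$
E_{P_0}R\le c_\alpha\,\rho_K(n^4).
$$

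*Then under some other uncensored law, with probability at least $3/4$ over $\mathcal D$, there is a decision rule with*

$$
P(T>\sigma\mid\mathcal D)\ge\alpha/20\qquad\text{and}\qquad P(T\in\mathcal C_\sigma\mid T>\sigma,\mathcal D)\le0.01 .
$$

The proof is in Appendix B.

To combine the theorems, fix $\alpha\le1/2$ and $\eta$, and take $\hat G=G$. Let $R^*_{n,K}$ be the smallest worst-case expected regret among procedures that satisfy (1) with probability at least $1/2$ under every law. Taking $\delta=1/n$ in Theorem 3.2 gives

$$
\rho_K(n^4)\lesssim R^*_{n,K}\lesssim\rho_K(n^{1/8}).
$$

Hence $R^*_{n,K}\asymp1/\log n$ for all $K\ge\log n$. For small $r$, the logarithm of the sample size needed for regret $r$ has order $K\log\{1+1/(Kr)\}$, uniformly in $K$.

## 4 Extensions

**The exact price for risk predictions.** Let $K=\infty$ and $Y=1(T\le3/4)$. The predictor now gives a risk $f_t\in[0,1]$, and the procedure displays a risk $r_t\in[0,1]$. Let $R^{\rm B}$ be the regret with $(r_t-Y)^2-(f_t-Y)^2$ in place of the difference of interval scores. Measure miscalibration at the time of action by

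$$
\mathrm{Cal}=\sup_\sigma\big|E\{(Y-r_\sigma)1(T>\sigma)\mid\mathcal D\}\big| .
$$

**Theorem 4.1.** *(i) For every $\zeta\in(0,1)$ there are $c>0$, $n_0$ and a procedure such that, for $n\ge n_0$, every predictor, and every law satisfying Assumptions 2.1 and 2.2,*

$$
E\,\mathrm{Cal}\le\eta^{-1}n^{-c}+e_G,\qquad E R^{\rm B}\le\frac{1+\zeta}{8\log n}+\eta^{-1}n^{-c}+e_G .
$$

*(ii) Take suprema over predictors and uncensored laws. Every sequence of procedures with $\sup E\,\mathrm{Cal}\to0$ satisfies*

$$
\liminf_{n\to\infty}\ (\log n)\,\sup E R^{\rm B}\ge\frac18 .
$$

To see where the constant comes from, consider a noisy moving average that follows the predictor at speed $\kappa$. With suitably tuned noise, it loses $1/(4\kappa)$ in Brier score and reveals $\kappa/2$ nats. The budget of $\log n$ nats allows $\kappa=2\log n$. Appendix C proves both parts.

**Restricted decision rules.** The exponential sample size is the cost of protecting all rules. Smaller classes can be handled by the online minimax method of Gupta et al. (2022), applied at each visit.

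**Proposition 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, $K<\infty$, and $\Sigma$ is a nonempty finite class of rules. There is a procedure with endpoints in $\{0,1/n,\dots,1\}$ such that, with probability at least $1-\delta$, both $R$ and*

$$
\max_{\sigma\in\Sigma}\{P(T>\sigma,T\notin\mathcal C_\sigma\mid\mathcal D)-\alpha P(T>\sigma\mid\mathcal D)\}
$$

*are at most $c_0\eta^{-1}\sqrt{\log\{(|\Sigma|+1)/\delta\}/n}+e_G$, with $c_0$ universal.*

On this grid, there are at most $(n+2)^{2K}$ rules that act when either endpoint first falls below a visit-specific threshold. They are therefore all protected at rate $\sqrt{K\log n/n}$. The proof is in Appendix D.

## 5 Discussion

Dynamic prediction sets can be made valid at the times when they are acted on, without a model for the covariate process. Doing so for every rule requires withholding some of the history, even when the predictor happens to be correct.

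**Limitations.** The constants in Algorithm 1 are far too large for clinical sample sizes, and we report no experiments. Its coverage proof does apply to any other summary of the same sequential form with at most $n$ possible values. For fixed $K$, we determine the rate $n^{-\Theta(1/K)}$ but not its exact exponent. The exact constant is proved only for the Brier score. Accuracy is averaged over time, and rules that also read the raw covariates are not covered.

**Broader impacts.** Validation at fixed landmarks does not establish that an alarm system is reliable. Proposition 4.2 gives a statistical reason to specify the permitted alarm rules before calibration.

## References

- Aldous, D. (2013). Using prediction market data to illustrate undergraduate probability. *Amer. Math. Monthly* 120.
- Barber, R., Candès, E., Ramdas, A., Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.
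- Candès, E., Lei, L., Ren, Z. (2023). Conformalized survival analysis. *JRSS B* 85.
- Carvisiglia, L., Ranciati, S., Signorelli, M. (2026). Dynamic prediction intervals for survival times. arXiv:2609.10409.
- Collina, N., Lu, J., Noarov, G., Roth, A. (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- Daubechies, I., DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data. *Ann. Math.* 158.
- Farina, R., Tchetgen Tchetgen, E., Kuchibhotla, A. (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. arXiv:2501.04615.
- Foster, D., Stine, R. (2021). Threshold martingales and the evolution of forecasts. arXiv preprint.
- Gorbunov, A., Pinsker, M. (1973). Nonanticipatory and prognostic epsilon entropies and message generation rates. *Probl. Inf. Transm.* 9.
- Gupta, C., Podkopaev, A., Ramdas, A. (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*.
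- Gupta, V., Jung, C., Noarov, G., Pai, M., Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.
- Han, T. S., Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39.
- Hore, R., Barber, R. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *JRSS B* 87.
- Hu, L., Tian, K., Yang, C. (2026). Optimal recalibration of an online predictor. arXiv:2607.19689.
- Jayant, N. (1973). Adaptive quantization with a one-word memory. *Bell Syst. Tech. J.* 52.
- Jewell, N., Nielsen, J. (1993). A framework for consistent prediction rules based on markers. *Biometrika* 80.
- Jin, Y., Ren, Z. (2025). Confidence on the focal: conformal prediction with selection-conditional coverage. *JRSS B* 87.
- Shannon, C. (1957). Certain results in coding theory for noisy channels. *Inf. Control* 1.
- van der Laan, L., Alaa, A. (2024). Self-calibrating conformal prediction. *NeurIPS*.
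- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
- Wang, Y., Levis, A., Yang, S., Han, L. (2026). History-aware conformal prediction sets for censored time-to-event outcomes. arXiv:2605.06581.

## Appendix A. Proofs for the coverage guarantee

### A.1 Proof of Lemma 3.1

**One step.** Write $(x,h)$ and $(x',h')$ for the old and new states, and put $d=p-x$. By (2), for some $e$ with $|e|\le h'/4$,

$$
q=p-\lambda(d+2e),\qquad x'=x+d/2+e .
$$

Compare the old points $(x-h,p,x+h)$ with the new points $(x'-h',q,x'+h')$, using weights $(\lambda,1,\lambda)$. The weighted sums are equal.

We claim that the smallest new point has moved weakly right and the largest has moved weakly left. By symmetry, assume $d\ge0$. Since $q-x'=(1/2-\lambda)d-(1+2\lambda)e$,

$$
d/4-h'/2\le q-x'\le d/2+h'/2. \tag{3}
$$

So the smallest new point is $x'-h'$. Its displacement is $h+d/2+e-h'$, which is nonnegative because $\max(h,d)\ge8h'$. For the largest point there are two cases.

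- If $q\ge x'+h'$, then (3) gives $d\ge h'$. Hence $q\le p$.
- Otherwise (3) gives $d<6h'$, so $h\ge8h'$. Hence $x'+h'\le x+5h'\le x+h$.

This proves the claim. By induction, all points stay in $[0,1]$.

Denote the old points by $y_i$, the new points by $y_i'$, their weights by $w_i$, and the middle new point by $y'_*$. For a nondecreasing subgradient $f'$,

$$
\sum_iw_i\{f(y_i')-f(y_i)\}\le\sum_iw_i\{f'(y_i')-f'(y_*')\}(y_i'-y_i)\le0 .
$$

The first inequality uses the equal weighted sums, and the second uses the claim. On summing over steps, the terms at $x_j\pm h_j$ telescope and leave at most $\lambda\{f(0)+f(1)\}\le2\lambda$.

**Counting.** Write $h_j=2^{-k_j}$. The integers $k_{j-1}+3-k_j$ are nonnegative and sum to at most $3m$. So there are at most $\binom{4m}m\le2^{4m}$ scale sequences.

Since $|p_j-x_{j-1}|<16h_j$, we have $|q_j-x_{j-1}|\le17h_j$, and (3) gives $|q_j-x_j|\le9h_j$. Therefore

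$$
|q_j-q_{j-1}|\le17h_j+9h_{j-1}\le89h_j .
$$

Given the scales and $q_{j-1}$, this leaves at most $2^8/\lambda$ choices for $q_j$. ∎

### A.2 Proof of Theorem 3.2

Two lemmas are needed, here and in Appendix C.

**Lemma A.1.** *For i.i.d. pairs $(\xi_i,T_i)$, with the supremum taken over intervals $I$,*

$$
E\sup_I\Big|\frac1n\sum_i\xi_i1(T_i\in I)-E\,\xi1(T\in I)\Big|\le8\sqrt{E\xi^2/n}.
$$

*Proof.* Symmetrization costs a factor 2. After sorting by $T_i$, every interval sum is a difference of two partial sums, which costs another factor 2. Doob's $L^2$ inequality for the random signs gives the last factor 2. ∎

**Lemma A.2.** *Suppose the summary is a growing sequence with finitely many possible values, whose length at each time is deterministic. Suppose that, given $\mathcal D$, a survivor's display is a function of $(t,S_t)$. Then for every rule $\sigma$ there are times $t_v$ and a set $\mathcal V$ of summaries, none a prefix of another, such that $\{T>\sigma\}$ is the disjoint union of $\{T>t_v,S_{t_v}=v\}$ over $v\in\mathcal V$.*

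*Proof.* A pair $(t,v)$ determines a survivor's displayed path up to $t$, so it determines whether $\sigma=t$. Collect the pairs for which $\sigma=t$. Suppose that $(t,v)$ and $(t',v')$ were both collected, with $t<t'$ and $v$ a prefix of $v'$ or equal to it. Their paths agree up to $t$, so the rule would stop at $t$ on both. This is a contradiction. ∎

**The good event.** Let $\tilde P(B)=E\hat P(B)$. By Assumption 2.1, $d\tilde P/dP=G/\hat G$. So the integrals under $P$ and $\tilde P$ of a function bounded by 1 differ by at most $e_G$.

By Lemma 3.1 there are at most $N_0^2=n^{1/4}$ summaries of each length, and at most $n$ in total. For each $v$, apply Lemma A.1 with $\xi$ equal to $\Delta/\hat G$ times the indicator of reaching $v$. Then $0\le\xi\le1/\eta$. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta$,

$$
|(\hat P-\tilde P)(T>t,\,S_t=v,\,T\in I)|\le d_n\quad\text{for all }t,v,I. \tag{4}
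$$

Assume (4) from now on.

**Coverage.** For $B=\{T>t,S_t=v\}$, the algorithm and (4) give

$$
\tilde P(B,T<L_t)\le\beta\tilde P(B),\qquad\tilde P(B,T>U_t)\le\beta\tilde P(B). \tag{5}
$$

These also hold when $[0,1]$ is displayed. Summing over the sets in Lemma A.2 gives $\tilde P(T>\sigma,T\notin\mathcal C_\sigma)-\alpha\tilde P(T>\sigma)\le0$. Replacing $\tilde P$ by $P$ adds at most $e_G$, which proves (i).

**Cost of calibration.** The convex function $x\mapsto\int_B\ell_\beta(x,T)\,d\tilde P$ has left derivative $\tilde P(B,T<x)-\beta\tilde P(B)$. This is at most 0 for $x\le L_t$, by (5). It is at least $-4d_n$ for $L_t<x\le1$, by (4) and the definition of $L_t$. So $L_t$ minimizes the function over $[0,1]$ to within $4d_n$. The same argument applies to $U_t$.

Now sum over $v$ and return to $P$. At each time, the display's expected score exceeds that of any pair of $[0,1]$-valued functions of $S_t$ by at most $8n^{1/4}d_n+2e_G$, where a pair is scored by $\ell_\beta+\ell_{1-\beta}$.

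**Cost of compression.** Fix an individual and put $f=\ell_\beta(\cdot,T)$. With sparse visits, compare with $q_j$ at visit $j$. Lemma 3.1, with $k$ the number of visits before $T$, bounds the added loss by $2\lambda/K\le2^{13}\rho_K(N_0)$.

In the other case, compare with $q_j$ during block $j+1$. Suppose that $k$ full blocks precede $T$. The integrated loss is at most

$$
\frac1m\Big\{1+\sum_{j\le k}f(q_j)\Big\}\le\frac2m+\frac1m\sum_{j\le k}f(p_j).
$$

By Jensen's inequality, the last term is at most the predictor's loss for this endpoint. Also $1/m\lesssim1/\log N_0\le2^{14}\rho_K(N_0)$, since $e^x-1\le xe^x$. If $m=0$, then (ii) follows from $R\le1$. The upper endpoint is treated identically. ∎

## Appendix B. Proof of Theorem 3.3

Put $k=\min(K,\lceil\log n\rceil)$ and $r=c/(kn^{4/k})$, with $c=c(\alpha)$ chosen below. Then $r\gtrsim c\,\rho_K(n^4)$: if $k=K$, use $n^{4/K}\ge2$, and otherwise use $kn^{4/k}\le2e^4\log n$. It therefore suffices to treat procedures with $E_{P_0}R\le r$.

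**The law $P_0$.** Split $\mathcal T$ into $k$ consecutive groups, each with weight at least $1/(2k)$ in the regret. Let $M_1,\dots,M_k$ be a random walk from $1/2$ with steps uniform on $[-s,s]$, where $s=1/(16\sqrt k)$. Freeze it once it leaves $[3/8,5/8]$. It is a martingale in $[1/4,3/4]$, and by Kolmogorov's inequality it freezes with probability at most $1/12$.

The covariate during group $j$ is $M_j$. Given the walk, $T$ has density $4M_k$ on $[1/2,3/4]$ and $4(1-M_k)$ on $(3/4,1]$. The true lower endpoint in group $j$ is then $a(M_j)$, where $a(x)=1/2+\beta/(4x)$.

The conditional distribution function satisfies $|F(y)-\beta|\ge\beta|y-a(M_j)|$ on $[0,1]$. Displaying $L$ therefore costs at least $\beta\{L-a(M_j)\}^2/2$, and the upper endpoint has nonnegative cost. By averaging, there are deterministic times $\tau_j$, one in each group, with

$$
\sum_jE\{L_{\tau_j}-a(M_j)\}^2\le4kr/\beta .
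$$

**Matching.** Put $\omega=400kr/\beta$. Say that a record $(M,T)$ *matches* a display if its walk is unfrozen and $\sum_j\{L_{\tau_j}-a(M_j)\}^2\le\omega$. Apply Markov's inequality twice. With probability at least $0.9$ over $\mathcal D$, a new record matches its own display with probability at least $1-1/10-1/12>4/5$. Call such $\mathcal D$ *good*.

For small $c$ we have $\omega\le(\beta/6)^2$, and a match then forces $L_{\tau_k}\ge1/2+\beta/6$. The density of $T$ is at least 1 on $[1/2,1]$. So for good $\mathcal D$,

$$
P(\text{match},\ T<L_{\tau_k}\mid\mathcal D)\ge\alpha/15. \tag{6}
$$

Now fix any display. Since $|a'|\ge\beta/4$, the matching walks lie in a ball of radius $8\sqrt\omega/\beta$. Unfrozen walks have density at most $(8\sqrt k)^k$, and a ball of radius $x$ has volume at most $(5x/\sqrt k)^k$. An independent record therefore matches with probability at most

$$
(320\sqrt\omega/\beta)^k\le c'/n^2,\qquad c'=6400\,c^{1/2}\beta^{-3/2}, \tag{7}
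$$

provided $c'\le1$.

**The second law.** Draw $N=\lceil An^2\rceil$ records from $P_0$, and let $P_N$ be their empirical law. Draw $\mathcal D$ from $P_N$. The sampled indices are distinct with probability at least $1-1/A$. Given distinct indices, $\mathcal D\sim P_0^n$ and the unsampled records are independent draws from $P_0$.

Let $\sigma=\tau_k$ if some unsampled record matches the display and has event time below $L_{\tau_k}$. Let $\sigma=\infty$ otherwise. Given the population and the indices, this is a decision rule.

For good $\mathcal D$, (6) bounds $P_N(T>\sigma\mid\mathcal D)$ below by $N^{-1}$ times a sum of $N-n$ independent variables in $[0,1]$, each with mean at least $\alpha/15$. For large $A=A(\alpha)$, Chebyshev's inequality makes this at least $\alpha/20$ with probability at least $0.99$.

If the rule stops and the test individual is covered, then either that individual was sampled or a different unsampled record matches the display. By (7), the expectation of $P_N(T>\sigma,T\in\mathcal C_\sigma\mid\mathcal D)$ is at most $n/N+Nc'/n^2$. Choose $A$ large and then $c$ small. Markov's inequality makes this probability at most $\alpha/2000$, with probability at least $0.99$.

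For $A\ge10$, all these events hold together with probability at least $3/4$. The same is then true for some fixed population. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Upper bound

Put

$$
\kappa=\frac{2\log n}{1+\zeta/2},\qquad m=\lceil\kappa^5\rceil,\qquad\epsilon=\kappa/m,\qquad b=\kappa^{1/2},\qquad\gamma=\kappa^{-1/4}.
$$

Set $f_t=0$ for $t\ge T$, and let $p_j$ be the average of $f_{t(u)}$ over block $j$ of $m$ equal blocks.

**The encoder.** Start with $q_0=1/2$, level $\nu=0$, and a counter at 0. Step $j$ takes place at the end of block $j$.

1. Using the current level, put $\phi_j=\kappa^{-2}(1+\gamma)^\nu$ and $\theta_j=\sqrt{\epsilon/\phi_j}\,(p_j-q_{j-1})$. Then $|\theta_j|\le1/\kappa$.
2. Draw $B_j\in\{-1,1\}$ with mean $\theta_j$. Let $q_j$ be $q_{j-1}+\sqrt{\epsilon\phi_j}\,B_j$, clipped to $[0,1]$.
3. Add $\theta_j^2-\epsilon$ to the counter. If the counter is at least $(1+\gamma)b$, reset it to 0 and raise $\nu$ by one. If it is at most $-b+\epsilon$, reset it to 0 and replace $\nu$ by $\max(\nu-1,0)$.

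The summary records the signs and levels so far, and these determine $q_j$. Call a stretch between resets an *up epoch* or a *down epoch*, according to how it ends.

**Loss.** An epoch contributes $-\phi$ times its final counter to $\sum_j\phi_j(\epsilon-\theta_j^2)$, and the counter always exceeds $-b$. Pair each down or unfinished epoch at level $\nu+1$ with the latest preceding up epoch at level $\nu$. These pairs are disjoint, and each contributes at most 0. Unpaired up epochs contribute negatively. The remaining epochs have level 0 and contribute at most $\kappa^{-2}m\epsilon$ in total. Thus, for every $k$,

$$
\sum_{j\le k}\phi_j(\epsilon-\theta_j^2)\le1/\kappa. \tag{8}
$$

Fix the inputs and $y\in\{0,1\}$. Given the earlier signs,

$$
E(q_j-y)^2-(q_{j-1}-y)^2\le\epsilon\{(p_j-y)^2-(q_{j-1}-y)^2\}+\phi_j(\epsilon-\theta_j^2).
$$

Sum over $j$, and use (8) and $(q_0-y)^2=1/4$. This gives

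$$
\frac1m\sum_{j\le k}E\{(q_{j-1}-y)^2-(p_j-y)^2\}\le\frac1{4\kappa}+\frac1{\kappa^2}.
$$

Take $k$ to be the number of full blocks before $T$, and apply Jensen's inequality. Using $q_{j-1}$ during block $j$ then has regret at most $1/(4\kappa)+1/\kappa^2+1/m$. For large $n$ this is at most $(1+\zeta)/(8\log n)$.

**Information.** There are at most $\kappa/(b-\epsilon)$ down epochs. The level cannot rise once $\phi_j\ge1$, so it is $O(\kappa^{1/4}\log\kappa)$. Up epochs outnumber down epochs by at most this amount. The final counters of one up epoch and one down epoch sum to at most $\gamma b+2$. Hence, on every path,

$$
\sum_j\theta_j^2\le\kappa+O(\kappa^{3/4}\log\kappa).
$$

The level changes $O(\sqrt\kappa)$ times. So the set $\mathcal Z$ of possible complete summaries has size at most $2^me^{o(\kappa)}$.

Let $\pi(z\mid p)$ be the probability of summary $z$ given inputs $p$. For the realized $z$, it equals $2^{-m}\prod_j(1+\theta_jB_j)$. Since $\log(1+x)\le x-x^2/2+|x|^3/3$,

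$$
\log\{|\mathcal Z|\,\pi(z\mid p)\}\le\sum_j\theta_j(B_j-\theta_j)+\kappa/2+o(\kappa).
$$

Hoeffding's lemma and $\sum\theta_j^2\le2\kappa$ show that the martingale sum exceeds $\zeta\kappa/16$ with probability at most $\exp(-\zeta^2\kappa/1024)$. Put $N=\exp\{(1+\zeta/4)\kappa/2\}$. Then, for some $c_1=c_1(\zeta)>0$ and every $p$,

$$
P\{\pi(z\mid p)>N/|\mathcal Z|\}\le n^{-c_1},\qquad N\le n^{1-c_1}. \tag{9}
$$

**Calibration.** For a partial summary $v$ and an interval $I$, let

$$
\hat F_v(I)=\frac1n\sum_i\frac{\Delta_i}{\hat G(X_i\mid\bar Z_{X_i,i})}\,\pi(v\mid p^{(i)})\,1(X_i\in I),\qquad\tilde F_v=E\hat F_v .
$$

Here $p^{(i)}$ is subject $i$'s input sequence, which is known when $\Delta_i=1$. To a survivor with summary $v$ at time $t$, display

$$
r_t=\hat F_v((t,3/4])\big/\hat F_v((t,1]),\qquad\text{with }0/0=0 .
$$

Let $D=\sum_{z\in\mathcal Z}\sup_I|\hat F_z(I)-\tilde F_z(I)|$. Split $\pi$ according to whether it exceeds $N/|\mathcal Z|$. Lemma A.1, (9) and Cauchy–Schwarz give

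$$
ED\le\frac8\eta\sum_z\sqrt{\frac{N\,E\pi(z\mid p)}{n|\mathcal Z|}}+\frac{2n^{-c_1}}\eta\le\frac{10\,n^{-c_1/2}}\eta .
$$

Each $\hat F_v$ is the sum of $\hat F_z$ over the completions $z$ of $v$. So $D$ also bounds the total error over any set of summaries of which none is a prefix of another. Lemma A.2 and the definition of $r_t$ give $\mathrm{Cal}\le2D+e_G$.

Finally, $r_t$ minimizes the empirical Brier loss at $(t,v)$. Its expected loss therefore exceeds that of the current $q_j$ by at most $2D+e_G$. This proves (i). ∎

### C.2 Lower bound

Passing to a subsequence, we may assume $\sup ER^{\rm B}\le1/\log n$. Fix $s,\gamma,\zeta\in(0,1/8)$; implicit constants may depend on them. Put

$$
\kappa=2\log n,\qquad g=2\lceil\kappa^2\rceil,\qquad m=g^3,\qquad\epsilon=\kappa/m,\qquad k=\lfloor(1-s)m\rfloor .
$$

**Step 1: a martingale whose variance is a martingale.** Let $v_j(x)=x(1-x)/(m-j)$ and $M_0=1/2$. At step $j\le k$, the chain moves by $1/g$ or $-1/g$, each with probability $g^2v_{j-1}(M_{j-1})/2$, and otherwise stays put. Call this kernel $P_j$.

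Write $\xi_j=M_j-M_{j-1}$ and $V_j=v_j(M_j)$. The step $\xi_j$ has conditional mean 0 and conditional variance $V_{j-1}$. Therefore

$$
E\{M_j(1-M_j)\mid M_{j-1}\}=(m-j+1)V_{j-1}-V_{j-1}.
$$

So $V_j$ is a martingale, with $V_0=1/(4m)$.

During block $j+1$, let the covariate and the predictor both equal $M_{\min(j,k)}$. Given the chain, let $Y$ be Bernoulli with mean $M_k$, and put $T=1-Y/4$.

Draw $N=\lceil n\log^2n\rceil$ such records. Draw $\mathcal D$ and the test individual from their empirical law. Except with probability at most $n/N$, the test index is unsampled. Condition on this event. The test record is then independent of $\mathcal D$ and has the law just described.

Let $\bar r_j$ be the average display in block $j+1$, and put

$$
e_j=M_j-\bar r_j,\qquad\mathcal E=\frac1m\sum_{j<k}Ee_j^2 .
$$

The predictor is the conditional mean of $Y$. By Jensen's inequality, the regret averaged over populations is therefore at least $(1-n/N)\mathcal E-n/N$. Hence $\mathcal E=O(1/\kappa)$, and it suffices to bound $\mathcal E$ from below.

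**Step 2: a decoder.** Let $\mathcal I$ be the set of chain paths that stay in $[\gamma,1-\gamma]$. Define

$$
\Lambda(x,\bar r)=1(x\in\mathcal I)\prod_{j=1}^k(1+u_j),\qquad u_j=\frac{\epsilon\,(x_j-\bar r_{j-1})(x_j-x_{j-1})}{v_{j-1}(x_j)} .
$$

On $[\gamma,1-\gamma]$ we have $1/v_j=O(m)$. So $|u_j|=O(1/\kappa)$, and the factors are positive for large $n$.

On interior states, each $P_j$ is reversible with respect to the weights $1/\{x(1-x)\}$. A path in $\mathcal I$ thus has probability at most $\gamma^{-1}\prod_jP_j(x_j,x_{j-1})$. Since $P_j$ has mean-zero steps,

$$
\sum_{x_{j-1}}P_j(x_j,x_{j-1})(1+u_j)=1 .
$$

Sum over $x_0,x_1,\dots,x_k$ in that order. For every fixed $\bar r$, this gives

$$
E\,\Lambda(M,\bar r)\le g/\gamma. \tag{10}
$$

**Step 3: calibration prevents decoding.** For $y\in\{0,1\}$, let $\sigma^y$ stop at the start of block $k+1$ if some unsampled record has outcome $y$ and $\Lambda>n^{1+\zeta}$. Otherwise it never stops. Let $r$ be the display at that time, and let $H$ be the event that the test record itself has $\Lambda>n^{1+\zeta}$.

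By (10), some other unsampled record crosses this threshold with probability at most $Ng/(\gamma n^{1+\zeta})=o(1)$. If none does,

$$
(Y-r)1(\sigma^1<\infty)+(r-Y)1(\sigma^0<\infty)=|Y-r|\,1_H .
$$

On $H$ we have $M_k\in[\gamma,1-\gamma]$, so the mean of $|Y-r|$ given the chain and the display is at least $\gamma$. Hence $2\sup E\,\mathrm{Cal}\ge\gamma P(H)-o(1)$, and $P(H)\to0$.

**Step 4: accuracy permits decoding.** Put $\chi_j=\xi_j^2/V_{j-1}$ and $W=\sum_{j<k}e_j^2/V_j$. Stop all sums when the chain leaves $[\gamma,1-\gamma]$. Until then, $\chi_j$ has conditional mean 1 and conditional variance $O(m/g^2)$. On $\mathcal I$ we have $v_{j-1}(M_j)=V_{j-1}\{1+O(|\xi_j|)\}$, so

$$
u_j=\frac{\epsilon e_{j-1}\xi_j}{V_{j-1}}+\epsilon\chi_j\{1+O(|e_{j-1}|+1/g)\},\qquad u_j^2=\frac{\epsilon^2\chi_j}{V_{j-1}}\{e_{j-1}^2+O(1/g)\}.
$$

The procedure cannot look ahead, so $e_{j-1}$ is determined before $\xi_j$ is drawn. Together with $\mathcal E=O(1/\kappa)$, this gives the following bounds.

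| Sum | Bound |
|---|---|
| $\epsilon\sum e_{j-1}\xi_j/V_{j-1}$ | mean 0, variance $O(\kappa^2\mathcal E)=O(\kappa)$ |
| $\epsilon\sum(\chi_j-1)$ | mean 0, variance $O(\kappa^2/g^2)$ |
| $\epsilon\sum\chi_j(\lvert e_{j-1}\rvert+1/g)$ | mean $O(\sqrt\kappa)$ |
| $\epsilon^2\sum(\chi_j-1)e_{j-1}^2/V_{j-1}$ | mean 0, variance $O(\kappa^4/g^2)=O(1)$ |
| $\epsilon^2\sum\chi_j/(gV_{j-1})$ | mean $O(1)$ |
| $\epsilon^2W$ | mean $O(\kappa)$ |

In particular, $\sum|u_j|^3=O_P(1)$ on $\mathcal I$. The inequality $\log(1+u)\ge u-u^2/2-|u|^3$, valid for $|u|\le1/2$, now gives

$$
\log\Lambda(M,\bar r)\ge(1-s)\kappa-\epsilon^2W/2-O_P(\sqrt\kappa)\quad\text{on }\mathcal I .
$$

By Step 3, the left side is at most $(1+\zeta)\kappa/2$ with probability tending to one. So on $\mathcal I$, outside an event of probability $o(1)$,

$$
W\ge(1-2s-2\zeta)\,m^2/\kappa. \tag{11}
$$

**Step 5: conclusion.** Since $V_j$ is a nonnegative martingale,

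$$
m\mathcal E=\sum_{j<k}Ee_j^2\ge E(V_kW;\mathcal I).
$$

Optional stopping at the exit from $[\gamma,1-\gamma]$ gives $E(V_k;\mathcal I^c)\le\gamma/(sm)$. Also $V_k\le1/(4sm)$ and $EV_k=1/(4m)$. Combining these facts with (11),

$$
\mathcal E\ge\frac{(1-2s-2\zeta)\{1-4\gamma/s-o(1)\}}{4\kappa}.
$$

Since $4\kappa=8\log n$, letting $n\to\infty$, then $\gamma\to0$, and then $s,\zeta\to0$ proves (ii). ∎

## Appendix D. Proof of Proposition 4.2

Consider $|\Sigma|+1$ objectives with values in $[-1,1]$. For each $\sigma\in\Sigma$, take $1(T>\sigma)\{1(T\notin\mathcal C_\sigma)-\alpha\}$. The last objective is the individual's time-averaged difference in score. We first round the predictor outward to the grid, which changes $R$ by at most $2/n$.

Given a probability vector $w$ on the objectives, define a policy as follows. At visit $j$, let $w(I)$ be the total weight of the rules that stop now if the grid interval $I$ is displayed. Let $w_0$ be the weight of the score objective. Consider the game with payoff

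$$
w(I)\{1(y\notin I)-\alpha\}+\frac{w_0}K\{\ell(I,y)-\ell(A_{t_j},y)\}.
$$

Against any distribution of $y$, its equal-tailed interval rounded outward has expected payoff at most $2/(nK)$. There are finitely many intervals $I$, so the minimax theorem gives a distribution on them that attains this bound for every $y$. The policy draws from that distribution. Summing over visits, the $w$-weighted objective has expectation at most $2/n$ for every individual record.

Now run exponential weights through the calibration sample. In round $i$, the gain of an objective is $\Delta_i/\hat G(X_i\mid\bar Z_{X_i,i})$ times its expected value on record $i$ under the current policy. Gains lie in $[-1/\eta,1/\eta]$. The exponential weights regret bound makes every average gain at most

$$
\frac2{n\eta}+O\Big(\eta^{-1}\sqrt{\log(|\Sigma|+1)/n}\Big).
$$

The policy in round $i$ depends only on earlier records. By Azuma's inequality and a union bound, each average gain is within the stated order of the average of its conditional means, with probability at least $1-\delta$. Those conditional means are the objective's integrals under $\tilde P$.

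The final procedure uses one of the $n$ policies, chosen uniformly at random for each new individual. Passing from $\tilde P$ to $P$ adds at most $e_G$. ∎
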